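\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Div}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\title{A short proof of differentiability with respect to small controls for two-phase Navier-Stokes equations with surface tension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Diehl, Haubner, Ulbrich and Ulbrich that solutions of the two-phase Navier-Stokes equations with surface tension are differentiable with respect to initial and distributed controls. The assumptions are theirs: the interface is a graph over $\R^n$, the time interval is finite, and the data are small and compatible in the $L_p$-maximal regularity setting with $p>n+3$. We write the equations so that the residual of every function with compatible initial values is an admissible right hand side of the linear problem. A linear extension of the initial values and the implicit function theorem then suffice. One argument covers controls in flattened and in physical coordinates, and it gives uniqueness in the whole solution space. The pressure in physical coordinates is differentiable in $L_p$ on bounded sets; an example shows that it need not belong to $L_p$ globally.
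\end{abstract}

{\bf Keywords.} two-phase flow, surface tension, maximal regularity, compatibility conditions, control-to-state map

\section{Introduction}
Two immiscible incompressible fluids fill the regions $\Omega_1(t)$ and $\Omega_2(t)$ below and above an interface $\Gamma(t)\subset\R^{n+1}$. In $\Omega_i(t)$ the density $\rho$ and the viscosity $\mu$ have constant values $\rho_i,\mu_i>0$. Let $\nu$ be the unit normal pointing into $\Omega_2(t)$, $V$ the normal velocity and $\kappa=-\Div_\Gamma\nu$ the curvature. We write $[\,\cdot\,]$ for the trace from above minus the trace from below, and $D(u)=\nabla u+\nabla u^\top$. For a surface tension coefficient $\sigma>0$, the velocity $u$ and the pressure $q$ satisfy
\begin{equation}\label{P}
\begin{aligned}
\rho(\partial_tu+u\cdot\nabla u)-\mu\Delta u+\nabla q=c,\quad \Div u&=0&&\text{in }\Omega_1(t)\cup\Omega_2(t),\\
-[\mu D(u)-qI]\nu=\sigma\kappa\nu,\quad [u]=0,\quad V&=u^\top\nu&&\text{on }\Gamma(t),\\
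u(0)=u_0,\quad \Gamma(0)&=\Gamma_0.
\end{aligned}
\end{equation}
The controls are the initial velocity $u_0$ and the force $c$.

For $c=0$ and a nearly flat interface, Pr\"uss and Simonett \cite{PS} proved maximal $L_p$-regularity of the linearization and deduced well-posedness for small data. Gravity is added in \cite{PS2}, and bounded domains are treated in \cite{KPW}. In their work on the Rayleigh-Taylor instability \cite[Sec.~6]{PS3}, Pr\"uss and Simonett obtain analytic dependence on initial values by parametrizing the manifold of compatible data and applying the implicit function theorem. See \cite{LPS} for parabolic systems with nonlinear boundary conditions.

Differentiability with respect to both controls is due to Diehl, Haubner, Ulbrich and Ulbrich \cite[Thms.~8 and 13]{DHUU}; all our references are to the arXiv version. Following \cite{PS}, they subtract a reference solution that removes the initial traces of all right hand sides. It is built from the initial pressure jump and three auxiliary heat flows, and it depends nonlinearly on the data. Its smoothness is proved with superposition operators in fractional Sobolev spaces. A differentiable fixed point theorem is then applied twice, once for each type of control.

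In this paper we show that this construction is unnecessary. If the initial values vanish, the linear problem requires only two right hand sides to vanish at $t=0$, namely the divergence and the tangential stress. If the stress balance is tested with the tangent vectors of the moving interface, the corresponding two traces of the nonlinear residual are exactly the expressions in the compatibility conditions. The residual of \emph{every} small function with compatible initial values is therefore admissible, and we may start the simplified Newton method from an extension that is linear in the data. The pressure-free form of the tangential stress balance is well known; we take it from \cite[Sec.~2]{KPW}. All changes of coordinates are then differentiated with one identity for vertical shifts.

Like \cite{DHUU}, we rely on the linear theory of \cite{PS} and on standard embedding and trace theorems. We use no result of \cite{DHUU} and none of the nonlinear results of \cite{PS}. For small compatible data and $p>n+3$ we recover Theorems 8 and 13 of \cite{DHUU}, with Lipschitz continuity in place of continuity and real analyticity in place of infinite differentiability. One assertion there, the global $p$-integrability of the pressure, is false and has to be localized, see Remark~\ref{rem:p}. We do not revisit the applications to Volume-of-Fluid formulations and objective functionals.

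Section~\ref{sec:2} introduces the flattened equations and the function spaces. The transformed problem is solved and differentiated in \ref{sec:31}, and \ref{sec:32} returns to physical coordinates.

\section{Formulation with a flat interface}\label{sec:2}
Throughout, $p>n+3$, $t_0>0$ and $J=(0,t_0)$. Points are written $(x,y)\in\R^n\times\R$, and $\R^{n+1}_\pm=\{\pm y>0\}$, $\dot\R^{n+1}=\{y\ne0\}$. Let $\Gamma(t)$ be the graph of $h(t,\cdot)$, with $h(0)=h_0$. Define the vertical shift
\[
(T_kf)(t,x,y)=f(t,x,y+k(t,x)).
\]
The new unknown is $z=(\hat u,\pi,r,h)$, where $\hat u=(v,w)=T_hu$, $\pi=T_hq$ and $r=[\pi]$. The coefficients $\hat\rho=T_h\rho$ and $\hat\mu=T_h\mu$ are constant in each half space, and $\gamma$ denotes the trace on $y=0$. Put
\begin{gather*}
\nabla_h=\binom{\nabla_x-\nabla h\,\partial_y}{\partial_y},\quad
\mathcal D=\nabla_h\hat u+(\nabla_h\hat u)^\top,\quad
\tilde\nu=\binom{-\nabla h}{1},\quad \theta_i=\binom{e_i}{\partial_ih},\\
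\hat\kappa=(1+|\nabla h|^2)^{-1/2}\Delta h-(1+|\nabla h|^2)^{-3/2}\,\nabla h^\top\nabla^2h\,\nabla h .
\end{gather*}
The stress balance becomes $B:=(r-\sigma\hat\kappa)\tilde\nu-[\hat\mu\mathcal D]\tilde\nu=0$. We test it with the basis $\theta_1,\dots,\theta_n,e_{n+1}$ of $\R^{n+1}$. Since $\theta_i^\top\tilde\nu=0$, the residual $\Phi=(\Phi_1,\dots,\Phi_5)$ of \eqref{P} takes the form
\begin{align*}
\Phi_1(z)&=\hat\rho\bigl(\partial_t\hat u-\partial_th\,\partial_y\hat u+(\hat u\cdot\nabla_h)\hat u\bigr)-\hat\mu(\nabla_h\cdot\nabla_h)\hat u+\nabla_h\pi,\\
\Phi_2(z)&=\nabla_h\cdot\hat u,\\
\Phi_3(z)&=\bigl(-\theta_i^\top[\hat\mu\mathcal D]\tilde\nu\bigr)_{i=1,\dots,n},\\
\Phi_4(z)&=r-\sigma\hat\kappa-e_{n+1}^\top[\hat\mu\mathcal D]\tilde\nu,\\
\Phi_5(z)&=\partial_th-\tilde\nu^\top\gamma\hat u .
\end{align*}
We allow a force $\hat c$ given in flattened coordinates together with a force $c$ given in physical coordinates, and consider
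\begin{equation}\label{Pt}
\Phi(z)=(\hat c+T_hc,0,0,0,0),\qquad \tr z:=(\hat u(0),h(0))=(\hat u_0,h_0).
\end{equation}
The transformed system in \cite{DHUU,PS} uses the Cartesian components of $B$ instead of $\Phi_3,\Phi_4$, and thus has the same solutions.

The expressions $\Phi_2$ and $\Phi_3$ involve only $\hat u$, $h$ and their spatial derivatives, so they can be evaluated at initial values. The \emph{compatibility conditions} are
\begin{equation}\label{comp}
[\hat u_0]=0,\qquad \Phi_2(\hat u_0,h_0)=0,\qquad \Phi_3(\hat u_0,h_0)=0 .
\end{equation}
For $\hat u_0=T_{h_0}u_0$ they are equivalent to the usual conditions
\begin{equation}\label{comporg}
[u_0]=0,\qquad\Div u_0=0,\qquad[\mu D(u_0)]\nu(0)\text{ is parallel to }\nu(0).
\end{equation}

We use the spaces of \cite{DHUU,PS}. Here $H^k_p$ and $W^s_p$ are Sobolev and Sobolev-Slobodetskii spaces, a dot marks homogeneous spaces, and $BC^k$ and $BUC^k$ consist of functions whose derivatives up to order $k$ are bounded and continuous or uniformly continuous, respectively. Spaces over $\dot\R^{n+1}$ or $\R^{n+1}\setminus\Gamma_0$ are taken on the two components separately. We suppress the range of vector fields. Let
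\begin{align*}
\E_1&=\{\hat u\in H^1_p(J;L_p(\R^{n+1}))\cap L_p(J;H^2_p(\dot\R^{n+1})):[\hat u]=0\},\\
\E_2&=L_p(J;\dot H^1_p(\dot\R^{n+1})),\\
\E_3&=W_p^{1/2-1/(2p)}(J;L_p(\R^n))\cap L_p(J;W_p^{1-1/p}(\R^n)),\\
\E_4&=W_p^{2-1/(2p)}(J;L_p(\R^n))\cap H^1_p(J;W_p^{2-1/p}(\R^n))\\
&\qquad\cap W_p^{1/2-1/(2p)}(J;H^2_p(\R^n))\cap L_p(J;W_p^{3-1/p}(\R^n)),\\
\E&=\{(\hat u,\pi,r,h)\in\E_1\times\E_2\times\E_3\times\E_4:[\pi]=r\}.
\end{align*}
Pressures that differ by a function of $t$ alone are identified, so that $\E$ is a Banach space. The right hand sides lie in $\F=\F_1\times\dots\times\F_5$, where
\begin{gather*}
\F_1=L_p(J\times\R^{n+1}),\qquad
\F_2=H^1_p(J;\dot H_p^{-1}(\R^{n+1}))\cap L_p(J;H^1_p(\dot\R^{n+1})),\\
\F_3=\E_3^n,\qquad\F_4=\E_3,\qquad
\F_5=W_p^{1-1/(2p)}(J;L_p(\R^n))\cap L_p(J;W_p^{2-1/p}(\R^n)),
\end{gather*}
and the data lie in
\[
\U_{\hat u}=W_p^{2-2/p}(\dot\R^{n+1}),\quad \U_h=W_p^{3-2/p}(\R^n),\quad
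\U_{\hat c}=\F_1,\quad \U_c=L_p(J;H^1_p(\R^{n+1})).
\]
Products of spaces carry the sum of the norms. Since $p>n+3$, we have the standard embeddings
\begin{equation}\label{emb}
\begin{gathered}
\E_1\hookrightarrow C(\bar J;\U_{\hat u}),\qquad
\U_{\hat u}\hookrightarrow H^1_p(\dot\R^{n+1})\cap BUC^1(\dot\R^{n+1}),\qquad \U_h\hookrightarrow BC^2(\R^n),\\
\E_3\hookrightarrow C(\bar J;BC(\R^n)),\qquad
\E_4\hookrightarrow C^1(\bar J;BC^1(\R^n))\cap C(\bar J;BC^2(\R^n)).
\end{gathered}
\end{equation}
Moreover, $\gamma$ is bounded from $\E_1$ to $\F_5$, and the two one-sided traces of $\nabla\hat u$ are bounded from $\E_1$ to $\E_3$; see \cite[Sec.~3 and Lem.~6.1]{PS} and \cite[Ch.~6]{PSbook}. We also use that $BC^1$-functions are multipliers on $W^s_p$ for $0<s<1$.

\section{Well-posedness and differentiability of the control-to-state map}
\subsection{The transformed problem}\label{sec:31}
The linear part of $\Phi$ is the operator
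\begin{align*}
Lz=\bigl(&\hat\rho\partial_t\hat u-\hat\mu\Delta\hat u+\nabla\pi,\ \ \Div\hat u,\ \ -[\hat\mu(\partial_yv+\nabla_xw)],\\
&r-\sigma\Delta h-2[\hat\mu\partial_yw],\ \ \partial_th-\gamma w\bigr).
\end{align*}
Define the closed subspaces
\[
\E^0=\{z\in\E:\tr z=0\},\qquad \F^0=\{f\in\F:f_2(0)=0,\ f_3(0)=0\}.
\]
No condition is imposed on $r(0)$, $f_4(0)$ or $f_5(0)$. We need the linear theory only for zero initial velocity.

\begin{theorem}[{\cite[Thm.~5.1 and Lem.~6.1(e)]{PS}}]\label{thm:lin}
For every $t_0>0$, $f\in\F^0$ and $h_0\in\U_h$ there is exactly one $z\in\E$ with $Lz=f$ and $\tr z=(0,h_0)$. It depends continuously on $(f,h_0)$.
\end{theorem}

Thus $L$ restricts to an isomorphism $L_0:\E^0\to\F^0$. Uniqueness on a shorter interval $I=(0,t_1)$ shows that its inverse is causal:
\begin{equation}\label{causal}
f\in\F^0,\quad f=0\text{ on }I\qquad\Longrightarrow\qquad L_0^{-1}f=0\text{ on }I .
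\end{equation}

The first assertion of the next lemma is a local version of \cite[Prop.~6.2]{PS}. The second one replaces the reference solution.

\begin{lemma}\label{lem:Phi}
On a ball around $0$ in $\E$, the map $\Phi$ is real analytic with values in $\F$, and $\Phi(0)=0$, $D\Phi(0)=L$. If $z$ lies in this ball and $\tr z$ satisfies \eqref{comp}, then $\Phi(z)\in\F^0$.
\end{lemma}
\begin{proof}
Each term of $\Phi_1$ is a product of one factor in $L_p(J\times\R^{n+1})$, namely a derivative of $\hat u$ or $\pi$, with factors among $\hat\rho,\hat\mu,\hat u,\partial_th,\nabla h,\nabla^2h$. The latter are bounded by \eqref{emb}.

Next, $\Phi_2(z)=\Div\hat u-\nabla h^\top\partial_yv$ lies in $L_p(J;H^1_p(\dot\R^{n+1}))$. As $[\hat u]=0$, it is the distributional divergence on $\R^{n+1}$ of $(v,w-\nabla h^\top v)$. This field belongs to $H^1_p(J;L_p(\R^{n+1}))$ because $\nabla h$ and $\partial_t\nabla h$ are bounded. Hence $\Phi_2(z)\in\F_2$.

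For the interface terms we insert
\begin{equation}\label{leib}
|(fg)(\xi)-(fg)(\eta)|\le\|f\|_\infty|g(\xi)-g(\eta)|+\|g\|_\infty|f(\xi)-f(\eta)|
\end{equation}
into the Slobodetskii norms. Together with \eqref{emb}, this shows that $\E_3$ is a Banach algebra, up to an equivalent norm. It contains $r$, the traces of $\nabla\hat u$ and, by the definition of $\E_4$, also $\nabla h$ and $\nabla^2h$. The components $\Phi_3,\Phi_4$ are polynomials without constant term in these functions and in $(1+|\nabla h|^2)^{-1/2}-1$. For small $h$ the last function is given by the binomial series, which converges in $\E_3$.

In $\Phi_5$, the terms $\partial_th$ and $\gamma w$ lie in $\F_5$. The factors $f=\partial_jh$ and $g=\gamma v_j$ of the remaining terms lie in $\F_5\cap C(\bar J;BC^1(\R^n))$. So $fg\in W_p^{1-1/(2p)}(J;L_p)$ by \eqref{leib}, and $\nabla(fg)=f\nabla g+g\nabla f\in L_p(J;W_p^{1-1/p})$.

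All these products are bounded multilinear maps of $z$. Therefore $\Phi$ is analytic near $0$, and its terms of degree one form $L$. Finally, by \eqref{emb} the values of $\Phi_2(z)$ and $\Phi_3(z)$ at $t=0$ are $\Phi_2(\tr z)$ and $\Phi_3(\tr z)$, which vanish under \eqref{comp}.
\end{proof}

\begin{lemma}\label{lem:R}
There is a bounded linear map $R:\{(\hat u_0,h_0)\in\U_{\hat u}\times\U_h:[\hat u_0]=0\}\to\E$ with $\tr R(\hat u_0,h_0)=(\hat u_0,h_0)$.
\end{lemma}
\begin{proof}
Let $\Omega$ be $\R^{n+1}$ or $\R^{n+1}_-$. The heat equation on $\Omega$ with zero boundary values maps initial values in $W_p^{2-2/p}(\Omega)$ that vanish on $\partial\Omega$ boundedly to solutions in $H^1_p(J;L_p(\Omega))\cap L_p(J;H^2_p(\Omega))$, see \cite[Ch.~6]{PSbook}.

Apply a bounded linear extension operator to $\hat u_0|_{y>0}$ to get $b\in W_p^{2-2/p}(\R^{n+1})$. Then $\hat u_0-b$ vanishes for $y>0$ and has zero trace from below. Let $u^1$ be the heat flow of $b$ on $\R^{n+1}$, and let $u^2$ be the heat flow of $\hat u_0-b$ on $\R^{n+1}_-$, extended by zero. Then $u^1+u^2\in\E_1$ has initial value $\hat u_0$. Define $R(\hat u_0,h_0)$ as the sum of $(u^1+u^2,0,0,0)$ and the solution from Theorem~\ref{thm:lin} for $f=0$ and $h_0$.
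\end{proof}

The following lemma serves both for the force $T_hc$ and, later, for the physical state.

\begin{lemma}\label{lem:T}
Let $X$ be $L_p(J\times\R^{n+1})$ or $C(\bar J;L_{\tilde p}(\R^{n+1}))$ with $1\le\tilde p<\infty$, and let $Y=C(\bar J;BC(\R^n))$. Then
\[
\Lambda(g,k)(t,x,y)=\int_0^{k(t,x)}g(t,x,y+s)\,ds
\]
defines a $C^1$-map $X\times Y\to X$ with $D_k\Lambda(g,k)\,l=l\,T_kg$. For locally integrable $f$ with $\partial_yf\in X$,
\begin{equation}\label{ftc}
T_kf=f+\Lambda(\partial_yf,k).
\end{equation}
In particular, with $X^1=\{f\in X:\partial_yf\in X\}$, the map $(f,k)\mapsto T_kf$ is $C^1$ from $X^1\times Y$ to $X$, with derivative $(\delta f,\delta k)\mapsto T_k\delta f+\delta k\,T_k\partial_yf$.
\end{lemma}
\begin{proof}
By Fubini's theorem, $T_k$ preserves the norm of $X$. The map $k\mapsto T_kg\in X$ is continuous for $g\in C_c(\bar J\times\R^{n+1})$, and by density for all $g\in X$. So $(g,k)\mapsto T_kg$ is continuous. Now
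\[
\Lambda(g,k+l)-\Lambda(g,k)=l\int_0^1T_{k+sl}\,g\,ds .
\]
The right hand side has norm at most $\|l\|_Y\|g\|_X$. Since $\Lambda(\cdot,0)=0$, it follows that $D_g\Lambda=\Lambda(\cdot,k)$ belongs to $\mathcal L(X)$ and is Lipschitz continuous in $k$. The right hand side also equals $l\,T_kg+o(\|l\|_Y)$, so $D_k\Lambda$ exists and is continuous. Hence $\Lambda$ is $C^1$. Formula \eqref{ftc} is the fundamental theorem of calculus on vertical lines.
\end{proof}

For fixed $h_0$ the conditions \eqref{comp} are linear in $\hat u_0$ and define a closed subspace $\mathbb V(h_0)\subset\U_{\hat u}$. Derivatives with respect to $\hat u_0$ are taken in this subspace. The case $c=0$ of the next theorem contains \cite[Thm.~8]{DHUU}.

\begin{theorem}\label{thm:main}
Let $p>n+3$ and $t_0>0$. There is $\varepsilon>0$ such that for all data
\[
d=(\hat u_0,h_0,\hat c,c)\in\U_{\hat u}\times\U_h\times\U_{\hat c}\times\U_c
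\]
with \eqref{comp} and $\|d\|<\varepsilon$, problem \eqref{Pt} has exactly one solution $z(d)\in\E$. The map $d\mapsto z(d)$ is Lipschitz continuous on this set of data. For fixed $h_0$ it is continuously differentiable in $(\hat u_0,\hat c,c)$. For fixed $h_0$ and $c=0$ it is real analytic in $(\hat u_0,\hat c)$.
\end{theorem}
\begin{proof}
\emph{Existence and Lipschitz continuity.} Set
\[
\Psi(z,\hat c,c)=\Phi(z)-(\hat c+T_hc,0,0,0,0).
\]
By Lemmas \ref{lem:Phi} and \ref{lem:T}, $\Psi$ is $C^1$ near $0$, with $\Psi(0)=0$ and $D_z\Psi(0)=L$. Let $M=\|L_0^{-1}\|$. Choose $\delta,C_1>0$ such that Lemma~\ref{lem:Phi} applies for $\|z\|<2\delta$ and
\[
\|D\Psi\|\le C_1,\quad \|D_z\Psi-L\|\le\frac1{2M}\qquad\text{for }\|z\|<2\delta,\ \ \|\hat c\|+\|c\|<\delta .
\]
Put $C_2=MC_1(1+\|R\|)$ and $\varepsilon=\delta/(1+\|R\|+2C_2)$, and let $\mathcal B$ be the closed ball of radius $\delta$ around $0$ in $\E^0$.

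Let $d$ be as in the theorem and $a=(\hat u_0,h_0)$. For $\zeta\in\mathcal B$, the function $Ra+\zeta$ has norm less than $2\delta$ and the compatible initial value $a$. By Lemma~\ref{lem:Phi}, $\Psi(Ra+\zeta,\hat c,c)\in\F^0$. We can therefore define
\[
K_d(\zeta)=\zeta-L_0^{-1}\Psi(Ra+\zeta,\hat c,c)\in\E^0 .
\]
The mean value inequality, applied to $Lz-\Psi$ in the variable $\zeta$ and to $\Psi$ in the data, gives
\[
\|K_d(\zeta)-K_{d'}(\zeta')\|\le\tfrac12\|\zeta-\zeta'\|+C_2\|d-d'\|
\]
for all such $d,d'$ and all $\zeta,\zeta'\in\mathcal B$. As $K_0(0)=0$ and $C_2\varepsilon<\delta/2$, the map $K_d$ is a contraction of $\mathcal B$ into its interior. Its fixed point $\zeta(d)$ satisfies $\|\zeta(d)-\zeta(d')\|\le2C_2\|d-d'\|$, and $z(d)=Ra+\zeta(d)$ solves \eqref{Pt}.

\emph{Differentiability.} Fix $h_0$. The map $(\zeta,\hat u_0,\hat c,c)\mapsto\zeta-K_d(\zeta)\in\E^0$ is $C^1$ on the open subset $\{\|\zeta\|<\delta,\ \|d\|<\varepsilon\}$ of $\E^0\times\mathbb V(h_0)\times\U_{\hat c}\times\U_c$, and its restriction to $c=0$ is analytic. Its derivative in $\zeta$ is within distance $1/2$ of the identity, hence invertible. The implicit function theorem, in its $C^1$ and analytic versions \cite[\S15]{Deimling}, gives the same regularity for $\zeta(d)$. Since $R$ is linear, it carries over to $z(d)$.

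\emph{Uniqueness in $\E$.} Let $z'\in\E$ be any solution, not necessarily small, and let $e=z'-z(d)$. The equations $\Phi_4=0$ and $\Phi_5=0$ hold up to $t=0$ by \eqref{emb}, and they determine $r(0)$ and $\partial_th(0)$ from $a$. So the initial values of $\hat u$, $r$, $h$ and $\partial_th$ all vanish for $e$. Recall that for $1/p<\alpha\le1$, a Banach space valued $W^\alpha_p(J)$-function with initial value zero extends by zero to a $W_p^\alpha(-\infty,t_0)$-function. Thus $e$, extended by zero to $t<0$, keeps its regularity. By continuity of translations,
\[
e^s:=e-e(\cdot-s)\to0\quad\text{in }\E^0\text{ as }s\searrow0 .
\]
Fix $s>0$ with $\zeta_0:=\zeta(d)+e^s\in\mathcal B$. The iterates $\zeta_{j+1}=K_d(\zeta_j)$ converge to $\zeta(d)$.

Suppose that $e=0$ for $t<t_1$, where $t_1\ge0$, and let $I=J\cap(0,t_1+s)$. Then $e^s=e$ on $I$, so $Ra+\zeta_0=z'$ on $I$. Whenever $Ra+\zeta_j=z'$ on $I$, we have $\Psi(Ra+\zeta_j,\hat c,c)=0$ on $I$, and \eqref{causal} yields $\zeta_{j+1}=\zeta_j$ on $I$. In the limit, $z(d)=z'$ on $I$. Starting from $t_1=0$, we cover $J$ in finitely many steps of length $s$.
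\end{proof}

\subsection{The original problem}\label{sec:32}
The physical state is $u=T_{-h}\hat u$, $q=T_{-h}\pi$. Since $\nabla u$ and $q$ jump across the moving interface, we follow \cite{DHUU} and also consider extensions of the individual phases. Normalize the pressure by
\begin{equation}\label{norm}
\int_{[-1,1]^n}\pi(t,x,0-)\,dx=0\quad\text{for a.a. }t\in J .
\end{equation}
Let $\hat u_\pm(t)$ and $\pi_\pm(t)$ be obtained from the restrictions of $\hat u(t)$ and $\pi(t)$ to $\R^{n+1}_\pm$ by linear extension operators. We require these operators to be bounded in $H^2_p$ for the velocity, and in the seminorm $\|\nabla\cdot\|_{L_p}$ for the pressure; even reflection is an example of the latter. Set
\[
u_\pm=T_{-h}\hat u_\pm,\qquad q_\pm=T_{-h}\pi_\pm,\qquad \U_u(h_0)=W_p^{2-2/p}(\R^{n+1}\setminus\Gamma_0).
\]
The next result is \cite[Thm.~13]{DHUU}, with the space for the pressure corrected.

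\begin{theorem}\label{thm:org}
Let $p>n+3$ and $t_0>0$. There is $\varepsilon_0>0$ such that for all $h_0\in\U_h$, $u_0\in\U_u(h_0)$ and $c\in\U_c$ with \eqref{comporg} and
\[
\|u_0\|_{\U_u(h_0)}+\|h_0\|_{\U_h}+\|c\|_{\U_c}<\varepsilon_0,
\]
problem \eqref{Pt} with $\hat u_0=T_{h_0}u_0$ and $\hat c=0$ has exactly one solution $z\in\E$. For fixed $h_0$, the following are continuously differentiable functions of these controls $(u_0,c)$:
\begin{itemize}
\item[a)] $z\in\E$;
\item[b)] $u\in C(\bar J;L_{\tilde p}(\R^{n+1}))$, for every $\tilde p\in[p,\infty)$;
\item[c)] $u_\pm\in L_p(J;H^1_p(\R^{n+1}))$;
\item[d)] $q_\pm-\pi_\pm\in L_p(J\times\R^{n+1})$, and $q_\pm\in L_p(J\times Q)$ for every bounded open $Q\subset\R^{n+1}$.
\end{itemize}
The sensitivities are related by $\delta u=T_{-h}(\delta\hat u-\delta h\,\partial_y\hat u)$, and likewise for $u_\pm$ and $q_\pm$.
\end{theorem}
\begin{proof}
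a): Let $\|h_0\|_{\U_h}\le1$. By \eqref{emb}, the shear $(x,y)\mapsto(x,y+h_0(x))$ is uniformly bi-Lipschitz, and it preserves volume. So $T_{h_0}$ is uniformly bounded between the spaces $L_p$ and $W_p^{1-2/p}$ of the corresponding phases. We have $\partial_yT_{h_0}=T_{h_0}\partial_y$ and
\[
\nabla_xT_{h_0}=T_{h_0}\nabla_x+\nabla h_0\,T_{h_0}\partial_y,
\]
where $\nabla h_0\in BC^1$ is a multiplier on $W_p^{1-2/p}$. Hence the linear map $T_{h_0}:\U_u(h_0)\to\U_{\hat u}$ is uniformly bounded. It turns \eqref{comporg} into \eqref{comp}. For small $\varepsilon_0$, Theorem~\ref{thm:main} therefore gives existence, uniqueness and a).

By the chain rule, it remains to show that the quantities in b)--d) are $C^1$-functions of $z\in\E$. Note that $h$ and $\nabla h$ are bounded linear functions of $z$ with values in $Y$.

b): Let $X=C(\bar J;L_{\tilde p}(\R^{n+1}))$. By \eqref{emb} and $[\hat u]=0$ we have $\E_1\hookrightarrow X^1$, so Lemma~\ref{lem:T} applies.

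c): Let $X=L_p(J\times\R^{n+1})$. The functions $\hat u_\pm$ and $\nabla\hat u_\pm$ depend linearly and boundedly on $z$ in $X^1$. By Lemma~\ref{lem:T}, the functions
\[
u_\pm,\qquad \partial_yu_\pm=T_{-h}\partial_y\hat u_\pm,\qquad
\partial_ju_\pm=T_{-h}\partial_j\hat u_\pm-\partial_jh\,T_{-h}\partial_y\hat u_\pm\quad(j\le n)
\]
are all $C^1$ with values in $X$.

d): On $[-1,1]^n\times\{0\}$, the mean of $\pi_-$ is zero by \eqref{norm}, and that of $\pi_+$ equals the mean of $r$. Poincar\'e's inequality on a ball containing this cube and $Q$ shows that the linear map $z\mapsto\pi_\pm\in L_p(J\times Q)$ is bounded. By \eqref{ftc}, $q_\pm-\pi_\pm=\Lambda(\partial_y\pi_\pm,-h)$, which is $C^1$ with values in $L_p(J\times\R^{n+1})$.

The formulas for the sensitivities follow from the derivatives in Lemma~\ref{lem:T}.
\end{proof}

\begin{remark}\label{rem:p}\rm
In \cite[Lem.~11 and Thm.~13]{DHUU}, $q_\pm$ itself is asserted to be differentiable in $L_p(J\times\R^{n+1})$. This rests on a Poincar\'e inequality on the half spaces, which does not hold, and the assertion fails. Indeed, take $u_0=0$, $h_0=0$ and
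\[
c=\nabla\phi,\qquad \phi=\eta\log(1+|x|^2+y^2),
\]
with small $\eta>0$. Then $c\in\U_c$ because $p>n+1$, and the solution is $u=0$, $h=0$, $q=\phi$. No normalization makes this pressure $p$-integrable on a half space. Part d) shows that the integrability of the flattened pressure is the only obstruction: along any family of controls on which $\pi_\pm$ is $C^1$ in $L_p(J\times\R^{n+1})$, so is $q_\pm$.
\end{remark}

\end{document}
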